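# Can Weight Sharing Hurt Generalization? Convolutional Networks with a Dense Readout Below the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the top Hessian eigenvalue is known to make two-layer sparsely connected ReLU networks generalize on spherical inputs, when the filters are unshared or are shared and average-pooled. We study the model in between: shared filters followed by a dense linear readout. It represents the same functions as the unshared model, yet sharing can destroy the guarantee. On the sphere we prove an exact dichotomy, decided by a linear-algebraic condition on the receptive fields. Either all bounded stable networks generalize at a polynomial rate, or the worst-case gap stays constant at every sample size. Ordinary convolution is on the good side. Among filters shared over rotations and reflections, $3\times3$ filters fail and all larger square filters succeed. We also determine the sharpness needed to fit $n$ random labels on regular inputs with $m$-dimensional patches. Unshared and pooled networks need $\tilde\Omega(\sqrt n)$. With a dense readout and polynomially bounded weights, the optimal lower bound is $\tilde\Theta(n^{1/(m-1)})$.

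## 1 Introduction

A convolutional layer restricts each neuron to a small patch and reuses each filter at every position. Both features are usually counted as aids to generalization. Liang et al. (2026a) examined them *below the edge of stability* (BEoS), where the top Hessian eigenvalue, or sharpness, is at most $2/\eta$ for step size $\eta$. They treated shared filters with global average pooling, and also locally connected networks (LCNs), which share nothing. In both models sharpness bounds a path norm weighted by the geometry of the patches. On the sphere in $\mathbb R^d$ this gives a generalization gap of $n^{-1/6+O(m/d)}$. They concluded that sparse connectivity does the work and that sharing is inessential.

Between these two models lies the textbook convolutional network (CNN): convolve, apply the ReLU, flatten, and apply a linear layer. Their Remark F.4 notes that gradient contributions from different positions may cancel in this model, which blocks their proof. At unrestricted width the CNN represents the same functions as the LCN, so one might expect the obstacle to be merely technical. We ask the opposite question: *can tying the filters make stable networks generalize worse?* It can, even on data with favorable patch geometry.

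**Contributions.**

1. For spherical inputs, we characterize the receptive-field systems for which stable CNNs generalize. For *nondegenerate* systems the gap is $\tilde O(n^{-(d-m)/(5d-2m+1)})$ for every $m<d$ (Theorem 4.2). The exponent tends to $1/5$ as $d$ grows. For every other system there are global minima with nearly minimal sharpness and constant gap, at every $n$ (Theorem 4.3).

2. We find the exact exponent of the sharpness needed to memorize. Sharing lowers it from at least $1/2$ to $1/(m-1)$ (Theorems 4.4 and 4.5). On images of sufficiently low contrast, an ordinary CNN fits arbitrary labels with bounded sharpness, however deep the patches lie in their cloud.

3. We classify translation, rotation and reflection sharing under the dichotomy (Corollary 5.1). Enlarging the receptive field can restore generalization.

**Technical novelty.** Earlier path-norm bounds test the tangent features against the constant vector, which cancellation defeats. We test against spherical harmonics instead. For memorization, the sharpness does not bound the readout weights at all. There we chain over filters, projecting out at each scale the patches whose gates are undecided, and we gain one dimension through a monotonicity argument.

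**Scope of analysis.** Our results concern the set of all BEoS parameters. We do not claim that gradient descent from a standard initialization reaches the bad minima. The constant in Theorem 4.2 comes from compactness, and we do not claim that its exponent is optimal.

## 2 Related Work

**Stability and generalization.** Cohen et al. (2021) documented the edge of stability. Weighted path-norm bounds for stable minima originate with Mulayoff et al. (2021) and Nacson et al. (2023). Qiao et al. (2024) and Liang et al. (2025, 2026a, 2026b) turned them into generalization bounds, and Appendix A.3 follows the interior/exterior decomposition of Liang et al. The flat interpolants of Wen et al. (2023) and Liang et al. (2026a, 2026b) isolate extreme points of the data or patch cloud. Our constructions need no extreme points.

**The role of weight sharing.** Wang and Wu (2023) and Lahoti et al. (2024) proved sample-complexity separations in favor of sharing. Vardi et al. (2022) showed that sharing makes spectral-norm control sufficient for uniform convergence. The closest result in the other direction is by Mori and Weber (2026). In a one-filter teacher–student model with correlated positions, online SGD has a lower error floor for the LCN at equal learning rates. Their effect comes from gradient noise, whereas ours comes from the Hessian constraint.

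**Borrowed tools.** Theorem 4.5 uses ridge profiles with vanishing moments, as in ridgelet analysis (Candès, 1999). Our conditioning parameter is a version of Hoffman's (1952) constant. Lemma C.1 uses the log-determinant potential familiar from online leverage scores (Cohen et al., 2016).

## 3 Preliminaries and Notations

We write $\phi(t)=\max\{t,0\}$, and $\mathbb E_n$ for the sample average. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on quantities declared fixed.

**Architectures.** A receptive-field system $\mathcal S$ consists of $J$ distinct injective maps $S_j:[m]\to[d]$. The elements of $[m]$ are called *taps*. The $j$th patch of $x$ is $z_j=\pi_jx=(x_{S_j(1)},\dots,x_{S_j(m)})$, and $\tilde z_j=(z_j,-1)$ is its lift. We always assume $\|z_j\|\le1$. A *CNN* is a function

$$f_\theta(x)=\beta+\sum_{k=1}^K\psi_{w_k,b_k,v_k}(x),\qquad \psi_{w,b,v}(x)=\sum_{j}v_j\,\phi(w^\top z_j-b),$$

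of any finite width $K$. Each triple $(w,b,v)$ is a *channel*, with readout $v\in\mathbb R^J$. The *pooled network* has one parameter $v_k$ per channel and sets $v_{kj}=v_k/J$. The *LCN* has separate parameters $(w_{kj},b_{kj})$ at each position. One-hot readouts show that CNNs and LCNs represent the same functions.

The *filter gradient* of a channel is

$$G_{w,b,v}(x)=\nabla_{(w,b)}\psi_{w,b,v}(x)=\sum_jv_j\mathbf 1\{w^\top z_j>b\}\,\tilde z_j .$$

It satisfies $\psi_{w,b,v}=(w,b)^\top G_{w,b,v}$. We write $G_k$ for the filter gradient of channel $k$.

**Data and loss.** The sample is $(x_i,y_i)_{i\le n}$, with patches $z_{ij}$. The loss is $\mathcal L=\frac12\mathbb E_n(f_\theta-y)^2$. For i.i.d. data, $\mathrm{Gap}(f)=|(\mathbb E-\mathbb E_n)(f-y)^2|$.

**Sharpness.** As in earlier work, we consider parameters at which no training preactivation is zero. Put $\lambda(\theta)=\lambda_{\max}(\nabla^2\mathcal L)$. For $\eta<2$, we call $\theta$ BEoS if $\lambda(\theta)\le2/\eta$.

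Let $\Lambda=\lambda_{\max}(\mathbb E_n\nabla_\theta f\,\nabla_\theta f^\top)$. The output bias forces $\Lambda\ge1$. For all $\varphi\in\mathbb R^n$ we have $\|\sum_i\varphi_i\nabla_\theta f(x_i)\|^2\le n\Lambda\|\varphi\|^2$. For a CNN this gives

$$\sum_k\Big\|\sum_i\varphi_iG_k(x_i)\Big\|^2+\sum_{k,j}\Big(\sum_i\varphi_i\,\phi(w_k^\top z_{ij}-b_k)\Big)^2\le n\Lambda\|\varphi\|^2. \tag{1}$$

Conversely, let $\Gamma_{ii'}=\sum_kG_k(x_i)^\top G_k(x_{i'})$. Splitting the tangent Gram matrix by parameter type gives

$$\Lambda\le1+\frac{\|\Gamma\|_{\rm op}}n+\max_i\sum_{k,j}\phi(w_k^\top z_{ij}-b_k)^2. \tag{2}$$

At an interpolant, $\lambda=\Lambda$. In general $\nabla^2_\theta f$ is block diagonal over channels, and its only nonzero entries are the gated patches that couple $v_k$ to $(w_k,b_k)$. Its norm is therefore at most $\sqrt{2J}$, so

$$\Lambda\le\lambda+\sqrt{2J}\sqrt{2\mathcal L}. \tag{3}$$

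## 4 Main Results

A small example shows the mechanism. Let $x$ be uniform on $\mathbb S^{d-1}$ with $d\ge8$, and compare two systems:

- **(A)** $(1,2,3),(2,3,4),(3,4,5),(4,5,6)$;
- **(B)** $(1,2,4),(1,2,5),(1,3,4),(1,3,5)$.

All eight patches have the same law, and the generalization bounds of Liang et al. (2026a) treat the two systems alike. In (B), however, $\tilde z_1-\tilde z_2-\tilde z_3+\tilde z_4=0$. With $v=(1,-1,-1,1)$, the output and the filter gradient both vanish whenever the four gates agree. For $w=(1,\epsilon,\epsilon)$, the gates agree outside the slab $|x_1-b|\le2\epsilon$. The channel thus acts on a thin slab, which may pass through the center of the data, although each of its neurons fires on a large cap.

### 4.1 When sharing preserves the path-norm constraint

**Definition 4.1.** A set $\mathcal B\subset[J]$ is *tied* if, for some nonempty set of taps $A$, the set $S_j(A)$ is the same for all $j\in\mathcal B$. The system $\mathcal S$ is *degenerate* if the matrices $(\pi_j)_{j\in\mathcal B}$ are linearly dependent for some tied $\mathcal B$.

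Let $X_1$ be one coordinate of a uniform point of $\mathbb S^{d-1}$, and put $\mu(t)=\mathbb E\phi(X_1-t)$. For $w_k\neq0$, put $t_k=b_k/\|w_k\|$.

**Theorem 4.2.** Let $d\ge3$ and $m<d$, and let $\mathcal S$ be nondegenerate. Draw $n\ge2$ i.i.d. samples with $x$ uniform on $\mathbb S^{d-1}$ and $|y|\le M$. For $\delta\in(0,\frac12)$, put $\zeta=\sqrt{\log(n/\delta)/n}$. There is $C=C(\mathcal S,d)$ such that the following hold with probability at least $1-\delta$.

(a) Every CNN satisfies
$$\sum_{k:\ \mu(|t_k|)\ge C\zeta}\|v_k\|\,\|w_k\|\,\mu(|t_k|)^2\le C\Lambda .$$

(b) Every BEoS CNN with $|f_\theta|\le M$ on the sphere satisfies
$$\mathrm{Gap}(f_\theta)\le CM\Big(M+\frac1\eta\Big)\Big(\frac{\log(n/\delta)}n\Big)^{\frac{d-m}{5d-2m+1}}.$$

The proof is in Appendix A.

### 4.2 When sharing removes the constraint

The failure in (B) uses a linear relation among patches and a filter that cannot tell those patches apart. These two ingredients suffice in general.

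**Theorem 4.3.** Suppose there are $\mathcal B\subset[J]$, a nonzero $c\in\mathbb R^{\mathcal B}$ and $w_0\in\mathbb R^m$ such that, almost surely:

1. the patches $(z_j)_{j\in\mathcal B}$ are distinct, and $\sum_{j\in\mathcal B}c_j\tilde z_j=0$;
2. $w_0^\top z_j$ takes a common value $s(x)$ for $j\in\mathcal B$.

Suppose also that $s(x)$ has no atoms. Then there is $\kappa>0$ such that the following holds for every $n$ and almost every sample. For every interpolating CNN $\theta^\star$ and all $M,\gamma>0$, there is an interpolating CNN $\theta$ with

$$\lambda(\theta)\le\lambda(\theta^\star)+\gamma,\qquad|f_\theta-f_{\theta^\star}|\le M\ \text{ a.s.},\qquad\mathbb E(f_\theta-f_{\theta^\star})^2\ge\kappa M^2 .$$

The hypotheses hold whenever $\mathcal S$ is degenerate and the input law gives zero mass to every hyperplane.

The proof is in Appendix B. Take $y\equiv0$ and let $\theta^\star$ be the empty network, which has sharpness $1$. For every degenerate $\mathcal S$, every $\eta<2$ and every $n$, we obtain a BEoS global minimum on spherical data with $|f_\theta|\le M$ and gap at least $\kappa M^2$. Hence **on the sphere, bounded BEoS CNNs generalize uniformly if and only if $\mathcal S$ is nondegenerate.**

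The relation can also come from the data. Fix a unit vector $e\in\mathbb R^m$ and a contrast $0<h\le1/(2J)$. A *shaded texture* with tile $a$, where $\|a\|\le\frac12$, is the concatenation of the patches

$$z_j=a+jhe,\qquad j=0,\dots,J-1. \tag{4}$$

For $e\propto(1,\dots,1)$, this is a repeated tile under a brightness gradient, read by an ordinary convolution of stride $m$. If $m\ge2$, $J\ge3$ and $a$ has a density, then Theorem 4.3 applies with $c=(1,-2,1)$ and any nonzero $w_0\perp e$.

### 4.3 The sharpness needed to memorize

Theorem 4.3 changes predictions away from the training set. We now ask how much noise can be fitted on it.

Call the input $x_i$ *$\rho$-deep* if $\frac1n\sum_{i'}\phi(w^\top(z_{i'j}-z_{ij}))\ge\rho$ for every position $j$ and every unit vector $w$. This says that its patches lie well inside the patch clouds. Call the inputs *$(\rho,\chi)$-regular* if:

- at least $\rho n$ of them are $\rho$-deep;
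- every matrix whose columns are linearly independent lifted patches of a single input has least singular value at least $1/\chi$.

**Theorem 4.4.** Fix $m\ge3$, $J$, $\rho$ and $\chi$. Let the inputs be $(\rho,\chi)$-regular, and let the labels be independent uniform signs. For large $n$, the following hold with probability at least $1-1/n$.

(a) Every interpolating LCN or pooled network has $\lambda\gtrsim\sqrt{n/\log n}$. This part does not use $\chi$.

(b) Every interpolating CNN has
$$\lambda(\theta)\gtrsim\max\Big\{\frac{n^{1/(m-1)}}{\log^2(n+\|\theta\|)},\ \frac{n^{1/m}}{\log n}\Big\}.$$

The drop from (a) to (b) is real.

**Theorem 4.5.** Fix $m\ge3$ and $J$. Consider shaded textures with distinct tiles $a_1,\dots,a_n$ and arbitrary labels in $[-1,1]$.

(a) Suppose $J\ge(m+5)/2$ and the projections of the tiles onto $e^\perp$ are $\Delta$-separated, with $\Delta\le h$. Then some interpolating CNN has $\lambda\lesssim1/\Delta$ and $\|\theta\|^2\lesssim n/\Delta^2$.

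(b) Suppose $J\ge4$ and $h$ is small enough, depending on the tiles. Then some interpolating CNN has $\lambda\le1+6\sqrt J$.

(c) For large $n$, there are tiles whose projections are separated by $\gtrsim n^{-1/(m-1)}$ and whose textures are $(\rho,2/h)$-regular for every $h$, with $\rho=\rho(m)>0$.

The proofs are in Appendices C and D. For fixed $h$, parts (a) and (c) give regular inputs on which every labeling is fitted with sharpness $O(n^{1/(m-1)})$ and polynomially bounded weights. The exponent $1/(m-1)$ in Theorem 4.4 is therefore optimal. Parts (b) and (c) show that the dependence on $\chi$ cannot be removed. With $J=4$ they give data that a CNN memorizes at sharpness at most $13$, while every LCN needs $\tilde\Omega(\sqrt n)$.

## 5 Receptive Fields of Standard Architectures

We now apply Definition 4.1 to $s\times s$ filters, $s\ge2$, on unpadded images. The $p4$ layer of Cohen and Welling (2016) shares each filter over translations and quarter turns. Their $p4m$ layer also shares it over reflections.

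**Corollary 5.1.** Ordinary convolution, with any stride and dilation, is nondegenerate. So is $p4$ convolution. The $p4m$ convolution is degenerate if and only if $s\le3$.

*Proof.* For ordinary convolution the pixels $S_j(1)$ are distinct, so all the $\pi_j$ are linearly independent.

In the other two cases, $S_j$ is the restriction to the filter grid of a plane isometry $g_j$ whose linear part is a symmetry of the square. Suppose $\sum_{j\in\mathcal B}c_j\pi_j=0$ with every $c_j\ne0$, and suppose $\mathcal B$ is tied through $A$. Then all the $g_j$ with $j\in\mathcal B$ agree at the centroid $o$ of $A$.

Fix $j\in\mathcal B$. For each tap, the corresponding row of the relation shows that $g_j$ agrees at that tap with some other $g_{j'}$, $j'\in\mathcal B$. So each tap is fixed by a nontrivial symmetry $g_j^{-1}g_{j'}$ about $o$. For $p4$ this forces every tap to equal $o$, which is impossible. For $p4m$, every tap must lie on the horizontal line, the vertical line or one of the two diagonals through $o$. A row of the grid that misses $o$ meets these lines in at most three points, so $s\le3$.

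Conversely, let $s\le3$. The eight fields on one window are tied through $A=[m]$. Each tap is fixed by some reflection $r$ of the grid. Pairing $g$ with $gr$ shows that the corresponding row of $\sum_g\det(g)\pi_g$ vanishes. ∎

## 6 Discussion

For pooled and unshared networks, the patch cloud determines a path-norm constraint that every stable network obeys. With a dense readout, the linear relations among the patches of a single image also matter, and they can override favorable patch geometry. Smaller receptive fields are then not always safer.

There is a simple remedy, which is to keep the filters shared and give each position its own bias. The derivative in $b_{kj}$ is then $-v_{kj}$ times a gate, and it cannot cancel against other positions. The proof of Theorem 4.4(a) covers this model without change.

Two questions remain open. One is whether gradient descent finds the cancelling channels. The other is how the failure in Theorem 4.3 degrades when the relation among patches is only approximate.

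## A Proof of Theorem 4.2

Here $\mathcal S$ and $d$ are fixed. Put $p(t)=\mathbb P(X_1>t)$. The beta-law estimates in Liang et al. (2026a, Appendix C) give, for $t,\varepsilon\in[0,1)$,

$$p(t)\asymp(1-t)^{\frac{d-1}2},\qquad\mu(t)\asymp(1-t)^{\frac{d+1}2},\qquad\mathbb P(\|z_j\|>1-\varepsilon)\lesssim\varepsilon^{\frac{d-m}2}. \tag{5}$$

We use two standard facts for classes of bounded VC dimension. Each holds with probability at least $1-\delta$.

- **(V1)** Over a uniformly bounded VC-subgraph class, $\sup_g|(\mathbb E_n-\mathbb E)g|\lesssim\zeta$. This follows from van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1) and McDiarmid's inequality.
- **(V2)** Over a VC class of sets, $|\mathbb P_nA-\mathbb PA|\lesssim\zeta\sqrt{\mathbb PA}+\zeta^2$ for all $A$ (Vapnik, 1998, Chapter 4).

### A.1 Harmonics detect every readout

**Lemma A.1.** There is a finite set $\mathcal Y$ of spherical harmonics, each bounded by $1$, such that for all unit $w$, all $|t|<1$ and all $v$,
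$$\max_{Y\in\mathcal Y}\|\mathbb E[YG_{w,t,v}]\|\gtrsim\mu(|t|)\,\|v\| .$$

*Proof.* We use only harmonics of degree at least $2$. These annihilate $G_{w,t,v}+G_{-w,-t,v}$, which is affine almost everywhere. So we may take $t\ge0$, and also $\|v\|=1$. Put $a_j=\pi_j^\top w$, a unit vector. Nondegeneracy enters through the following observation.

$(*)$ If $a_j=\pm a$ for all $j\in\mathcal B$, then $\mathcal B$ is tied through $A=\operatorname{supp}w$. Hence $(\pi_j)_{j\in\mathcal B}$ is linearly independent.

*Step 1: $t$ close to $1$.* For a harmonic $Y$ of degree $r$, define $Y_v(w)=\sum_jv_jY(\pi_j^\top w)$ on $\mathbb S^{m-1}$. The Funk–Hecke formula gives
$$\mathbb E[Y\psi_{w,t,v}]=\mu_r(t)Y_v(w),\qquad\mu_r(t)=\mathbb E[\phi(X_1-t)Q_r(X_1)],$$
where $Q_r$ is the Gegenbauer polynomial normalized by $Q_r(1)=1$. For $t$ close enough to $1$ we have $Q_r\ge\frac12$ on $[t,1]$. Then $\mu_r\ge\mu/2$ and $-\mu_r'\ge p/2\ge\mu/2$. Differentiating in $t$, and in $w$ along the sphere, yields

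$$\|\mathbb E[YG_{w,t,v}]\|^2\ge\tfrac14\mu(t)^2\big(Y_v(w)^2+\|\nabla Y_v(w)\|^2\big). \tag{6}$$

We claim that for each $(w,v)$, some $Y$ makes the bracket positive. Suppose not. Then the distributions
$$g\mapsto\sum_jv_jg(a_j),\qquad g\mapsto\sum_jv_j\,Dg(a_j)[\pi_j^\top h]\quad(h\perp w)$$
annihilate all harmonics of degree at least $2$. Each is therefore integration against an affine function. Each also has finite support, so it vanishes.

Localize at a point $a$ and put $\mathcal B=\{j:a_j=a\}$. The first distribution gives $\sum_{\mathcal B}v_j=0$, and so $\sum_{\mathcal B}v_j\pi_j^\top w=0$. The others give $\sum_{\mathcal B}v_j\pi_j^\top h=0$ for all $h\perp w$. Thus $\sum_{\mathcal B}v_j\pi_j=0$. Since $a$ was arbitrary, $(*)$ forces $v=0$, a contradiction.

By compactness in $(w,v)$, there are finitely many harmonics for which the largest bracket is bounded below. Then (6) proves the lemma on some interval $[t_0,1)$.

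*Step 2: $0\le t\le t_0$.* The map $(w,t,v)\mapsto\mathbb E[YG_{w,t,v}]$ is continuous. By compactness, it suffices to show that $G_{w,t,v}$ is never almost everywhere affine.

Suppose it is. Fix $j_0$, and let $\mathcal B$ index the hyperplanes $\{a_j^\top x=t\}$ that coincide with that of $j_0$. Since $d\ge3$, this hyperplane contains a point of the sphere that lies on none of the other hyperplanes. Near that point $G$ has one affine formula on each side, and the two formulas differ by $\sum_{\mathcal B}\pm v_j(\pi_jx,-1)$. An affine map is determined by its values on an open subset of the sphere, so this difference is identically zero. By $(*)$, $v_{j_0}=0$. Since $j_0$ was arbitrary, $v=0$, a contradiction. ∎

### A.2 The weighted path norm

Apply (V1) to the coordinates of $Y(x)\tilde z_j\mathbf 1\{w^\top z_j>t\}$ for $Y\in\mathcal Y$, and to the functions $\phi(w^\top z_1-t)$. Together with Lemma A.1, this shows that whenever $\mu(|t_k|)\ge C\zeta$,
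$$\max_{Y\in\mathcal Y}\|\mathbb E_n[YG_k]\|\gtrsim\mu(|t_k|)\|v_k\|,\qquad\mathbb E_n\phi(w_k^\top z_1-b_k)\gtrsim\mu(|t_k|)\|w_k\| .$$
Now use (1) with $\varphi_i=Y(x_i)$ and with $\varphi_i=1$. Summing over these channels gives $\sum_k\mu(|t_k|)^2(\|v_k\|^2+\|w_k\|^2)\lesssim\Lambda$, which implies (a).

### A.3 The generalization gap

By (3), $\Lambda\lesssim\Lambda_0:=M+1/\eta$. Put $\varepsilon=\zeta^{4/(5d-2m+1)}$. The gap is at most $4M^2$, so we may assume that $\zeta$ is below any fixed constant. Since $2(d+1)<5d-2m+1$, (5) then gives $\mu(1-\varepsilon)\ge C\zeta$.

Let $\Omega=\{x:\max_j\|z_j\|\le1-\varepsilon\}$. By (5) and Hoeffding's inequality, its complement contributes $O(M^2(\varepsilon^{(d-m)/2}+\zeta))$ to the gap.

On $\Omega$, channels with $w_k=0$ or $|t_k|>1-\varepsilon$ are affine. The identity $\phi(s)=\phi(-s)+s$ makes the remaining thresholds nonnegative. By (a), we may therefore write $f_\theta=\alpha+g$ on $\Omega$, where $\alpha$ is affine and $g$ lies in $O(\Lambda_0)$ times the absolute convex hull of
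$$\mathcal H=\{\phi(a^\top x-t)/\mu(t)^2:\ \|a\|=1,\ 0\le t\le1-\varepsilon\}.$$

In particular, $\mathbb E|g|\lesssim\Lambda_0/\mu(1-\varepsilon)$. The set $\Omega$ contains a fixed set of positive measure, and $|\alpha|\le M+|g|$ there. Equivalence of norms on affine functions gives $\|\alpha\|_\infty\lesssim\Lambda_0\varepsilon^{-(d+1)/2}$. The possible $\alpha$ thus have Rademacher complexity $O(\Lambda_0\varepsilon^{-(d+1)/2}\zeta)$.

Let $\sigma_i$ be Rademacher signs. Apply (V2), with failure probability $1/n$, to the sets $\{a^\top x>s,\ \sigma=\pm1\}$. We have $\phi(a^\top x-t)=\int_t^1\mathbf 1\{a^\top x>s\}\,ds$, and $p(t)\ge\zeta^2$ for $t\le1-\varepsilon$. Hence
$$\frac{|\mathbb E_n[\sigma\phi(a^\top x-t)]|}{\mu(t)^2}\lesssim\frac{(1-t)\,\zeta\sqrt{p(t)}}{\mu(t)^2}\lesssim\varepsilon^{-(3d+1)/4}\zeta .$$
The failure event adds at most $\sup_t(1-t)/(n\mu(t)^2)$ to the expected supremum, which obeys the same bound.

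Since $(d+1)/2\le(3d+1)/4$, the function $\alpha+g$ belongs to a deterministic class with Rademacher complexity $O(\Lambda_0\varepsilon^{-(3d+1)/4}\zeta)$. Clip the predictions to $[-M,M]$, which does not change $f_\theta$. The squared loss times $\mathbf 1_\Omega$ is then $4M$-Lipschitz and bounded by $4M^2$. Symmetrization, contraction and McDiarmid's inequality give
$$\mathrm{Gap}(f_\theta)\lesssim M^2\varepsilon^{(d-m)/2}+M\Lambda_0\,\varepsilon^{-(3d+1)/4}\zeta .$$
Both $\varepsilon^{(d-m)/2}$ and $\varepsilon^{-(3d+1)/4}\zeta$ equal $\zeta^{2(d-m)/(5d-2m+1)}$. Dividing $\delta$ among the finitely many events used completes the proof. ∎

## B Proof of Theorem 4.3

Normalize $\|c\|_1=\frac12$ and extend $c$ by zero outside $\mathcal B$. By Fubini's theorem, there is a unit vector $w_1$ for which the numbers $w_1^\top z_j$, $j\in\mathcal B$, are almost surely distinct. Define
$$\Psi_x(r)=\sum_{j\in\mathcal B}c_j\,\phi(r+w_1^\top z_j).$$
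The linear relation gives $\Psi_x(r)=0$ for $|r|\ge1$, and so $|\Psi_x|\le1$. The kinks of the summands are distinct, so $\Psi_x\not\equiv0$. Hence $\kappa:=\frac16\mathbb E\int\Psi_x(r)^2\,dr$ is positive.

The channel $(w_0+\epsilon w_1,\,b,\,c)$ outputs $\epsilon\Psi_x((s(x)-b)/\epsilon)$. When $|s(x)-b|>\epsilon$, its gates on $\mathcal B$ agree, so its filter gradient vanishes.

Let $U$ be uniform on $[0,3]$, and put $b_k=\epsilon(3k+U)$ for $k\in\mathbb Z$. Keep those $k$ for which $|b_k|\le\|w_0\|+\epsilon$ and $|s(x_i)-b_k|>\epsilon$ for all $i$. Set
$$F(x)=\sum_{k\text{ kept}}\Psi_x\big((s(x)-b_k)/\epsilon\big).$$
At most one summand is nonzero, so $|F|\le1$.

If $|s(x)-s(x_i)|>2\epsilon$ for all $i$, then no discarded term is nonzero at $x$, and $\mathbb E_UF(x)^2=\frac13\int\Psi_x^2$. Since $s(x)$ has no atoms, $\mathbb E_U\mathbb E_xF^2\to2\kappa$ as $\epsilon\to0$. For almost every $U$, no training preactivation is zero. Fix $\epsilon$ and such a $U$ with $\mathbb EF^2\ge\kappa$.

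Append the kept channels to $\theta^\star$, multiplying their filters and biases by $\tau>0$ and their readouts by $M/(\tau\epsilon)$. The new network computes $f_{\theta^\star}+MF$. On every training input, the new channels have zero output and zero filter gradient, and their readout gradients are $O(\tau)$. The network therefore interpolates, and its tangent Gram matrix tends to that of $\theta^\star$ as $\tau\to0$. This gives the sharpness bound.

Finally, let $\mathcal S$ be degenerate, with $\sum_{\mathcal B}c_j\pi_j=0$ and $\mathcal B$ tied through $A$. Applying the relation to the all-ones vector gives $\sum c_j=0$, so $\sum c_j\tilde z_j=0$. Take $w_0=\mathbf 1_A$. Then $s(x)$ is the sum of the coordinates in the common set $S_j(A)$. If hyperplanes have zero mass, then $s(x)$ has no atoms and the patches are almost surely distinct. ∎

## C Proof of Theorem 4.4

Norms and inner products over the sample are unnormalized in this appendix.

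### C.1 Reduction, and proof of (a)

Let $I$ index the deep inputs. Let $V\subset\mathbb R^I$ consist of the affine functions of the $J$ patches, so that $\dim V\le Jm+1$. Let $\xi$ be the projection of $y|_I$ onto $V^\perp$, extended by zero.

Consider any $n^{O(1)}$ subspaces of $\mathbb R^n$ of dimension $O(1)$, chosen independently of $y$. Hoeffding's inequality, a $\frac12$-net of each unit sphere and a union bound give, with probability at least $1-1/n$,

$$\langle\xi,g\rangle^2\lesssim\|g\|^2\log n\quad\text{for all }g\text{ in these subspaces}, \tag{7}$$

and also $\|\xi\|^2\ge|I|-O(\log n)\gtrsim n$. The subspaces used below depend only on the inputs. Every interpolant satisfies $\langle\xi,f\rangle=\|\xi\|^2\gtrsim n$.

Call a neuron $\phi(w^\top z_j-b)$ *cutting* if its gate is not constant on $I$. All other neurons are orthogonal to $\xi$. A cutting neuron has $|b|\le\|w\|$ and fires on a deep input. Its activations are at most $2\|w\|$, so

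$$\mathbb E_n\phi(w^\top z_j-b)\ge\rho\|w\|,\qquad\mathbb P_n(w^\top z_j>b)\ge\rho/2. \tag{8}$$

For an LCN, apply $\|\mathbb E_n\nabla_\theta f\|^2\le\Lambda$ to the coordinates $v_{kj}$ and $b_{kj}$. With (8), this gives $\sum_{\rm cutting}|v_{kj}|\|w_{kj}\|\le\Lambda/\rho^2$. For a pooled network, the derivatives in $v_k$ and $b_k$ are averages of terms of one sign, so the same bound holds up to a factor $J^2$. This is the argument of Liang et al. (2026a).

The output vector of a cutting neuron has norm at most $2\|w\|\sqrt n$. It lies in one of $O(n^{m+1})$ subspaces of dimension at most $m+1$, indexed by its position and gate pattern. So (7) gives $n\lesssim\Lambda\sqrt{n\log n}$, which proves (a).

For a CNN, keep only the channels that contain a cutting neuron, and put $u_k=(w_k,b_k)/\|(w_k,b_k)\|\in\mathbb S^m$. By (1) and (8), $\sum_k\|(w_k,b_k)\|^2\lesssim\Lambda$. The Cauchy–Schwarz inequality gives

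$$n^2\lesssim\Lambda\sum_k\langle\xi,u_k^\top G_k\rangle^2. \tag{9}$$

### C.2 Chaining with projections

Let $\epsilon_l=2^{-l}$ for $0\le l\le L$, where $2^L\le n$. Let $\mathcal N_l$ be a maximal $\epsilon_l$-separated subset of $\mathbb S^m$. Net points are understood to carry their level. For $p\in\mathcal N_l$, define the following.

- $\Pi_p(i)$ is the orthogonal projection onto the span of those $\tilde z_{ij}$ with $|p^\top\tilde z_{ij}|\le3\epsilon_l\|\tilde z_{ij}\|$. We call these patches *near* $p$.
- $T_p$ is the set of $i$ such that $|p^\top\tilde z_{ij}|\le9\epsilon_l\|\tilde z_{ij}\|$ for some $j$.
- $F_p:\mathbb R^J\to(\mathbb R^{m+1})^n$ is the linear map
$$(F_pv)(i)=(\mathrm{Id}-\Pi_p(i))\sum_jv_j\mathbf 1\{p^\top\tilde z_{ij}>0\}\tilde z_{ij}.$$

Fix a channel with direction $u$, readout $v$ and filter gradient $G$. Let $u^l\in\mathcal N_l$ be nearest to $u$, and write $\Pi_l=\Pi_{u^l}$. Three facts hold at every input.

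1. Since $\|u^l-u^{l-1}\|\le3\epsilon_l$, a patch near $u^l$ is near $u^{l-1}$. So the ranges of the $\Pi_l$ decrease. Also $\Pi_0G=G$, and $\Pi_{l-1}(i)=0$ unless $i\in T_{u^l}$.
2. The gates of $u$ and $u^l$ differ only on patches near $u^l$. So $(\mathrm{Id}-\Pi_l)G=F_{u^l}v$.
3. Let the columns of $Z$ be a basis chosen among the patches near $u^l$. Then $\|\Pi_lu\|\le\chi\|Z^\top u\|\lesssim\epsilon_l$.

Telescoping gives
$$u^\top G=\sum_{l=1}^LD_l+D_*,\qquad D_l=(\Pi_{l-1}u)^\top F_{u^l}v,\qquad D_*=(\Pi_Lu)^\top G,$$
with $\|D_l\|\lesssim\epsilon_l\|\mathbf 1_{T_{u^l}}F_{u^l}v\|$ and $\|D_*\|\lesssim\epsilon_L\|G\|$.

Given $(u^{l-1},u^l)$, the vector $D_l$ is bilinear in $(u,v)$. Given $u^L$ and the gate pattern, so is $D_*$. All these vectors thus lie in $n^{O(1)}$ subspaces of dimension at most $J(m+1)$, and (7) applies. Moreover, (1) with coordinate vectors $\varphi$ gives $\sum_k\|G_k\|^2\le n^2\Lambda$. Since $L\lesssim\log n$, we obtain

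$$\sum_k\langle\xi,u_k^\top G_k\rangle^2\lesssim\log^2n\,\Big(\epsilon_L^2n^2\Lambda+\sum_{l=1}^L\epsilon_l^2\sum_{p\in\mathcal N_l}\ \sum_{k:\,u_k^l=p}\|\mathbf 1_{T_p}F_pv_k\|^2\Big). \tag{10}$$

If $u_k^l=p$, then $G_k-F_pv_k=\Pi_pG_k$ is pointwise orthogonal to the range of $F_p$. So $F_pv_k$ is the orthogonal projection of $G_k$ onto that range, which has dimension at most $J$. Applying (1) to each coordinate of an orthonormal basis of the range gives
$$\sum_{k:\,u_k^l=p}\|F_pv_k\|^2\le J(m+1)\,n\Lambda .$$

Put $\gamma=(1+\|\theta\|^2)^{-1}$, so that $\gamma\sum_k\|v_k\|^2\le1\le n\Lambda$. The innermost sum in (10) is then $O(\tau_pn\Lambda)$, where
$$\tau_p=\max_{v\ne0}\frac{\|\mathbf 1_{T_p}F_pv\|^2}{\|F_pv\|^2+\gamma\|v\|^2}\le1 .$$

The trivial estimate is $\sum_{p\in\mathcal N_l}\tau_p\lesssim\epsilon_l^{-m}$. With $\epsilon_L\asymp n^{-1/m}$, (9) and (10) give $n^2\lesssim\Lambda^2n^{2-2/m}\log^2n$. This is the second bound in (b). The first bound needs a better count.

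**Lemma C.1.** For $l\ge1$ and $0<\gamma\le1$, we have $\sum_{p\in\mathcal N_l}\tau_p\lesssim\epsilon_l^{1-m}\log(n/\gamma)$.

Assume the lemma and take $\epsilon_L\asymp n^{-1/(m-1)}$. Since $m\ge3$, we have $\sum_l\epsilon_l^{3-m}\le L\epsilon_L^{3-m}\asymp Ln\epsilon_L^2$. Then (9) and (10) give
$$n^2\lesssim\Lambda^2\,n^{2-2/(m-1)}\log^4(n/\gamma),$$
which is the first bound in (b).

### C.3 Proof of Lemma C.1

*Step 1: chambers are wide.* For each $i$, the hyperplanes $\tilde z_{ij}^\perp$ divide $\mathbb R^{m+1}$ into open convex cones, which we call the *chambers* of input $i$. Chambers of different inputs are counted separately. A chamber has the form $R=\{u:\sigma_j\tilde z_{ij}^\top u>0\ \forall j\}$ for some signs $\sigma_j$. Define $A_R\succeq0$ by $v^\top A_Rv=\|\sum_{j:\sigma_j=1}v_j\tilde z_{ij}\|^2$. Then $\|A_R\|_{\rm op}\le2J$.

The minimum-norm solution of the system $\sigma_j\tilde z_{ij}^\top u\ge1$ lies in the span of its tight constraints. Choosing a basis among them shows that its norm is at most $\chi\sqrt{m+1}$. Multiply it by $4\sqrt{m+1}$ and round to an integer vector $g_R$. The closed unit ball about $g_R$ then lies in $R$. All the $g_R$ belong to a finite set $\mathcal G$ of nonzero vectors that depends only on $m$ and $\chi$.

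For $g\in\mathcal G$, put
$$H_g(u)=\gamma\,\mathrm{Id}+\sum_{R:\ g_R=g,\ u\in R}A_R ,$$
where the sum runs over the chambers of all inputs. Since $\overline R+R\subset R$, the matrix $H_g$ is nondecreasing along the direction $g$. Its eigenvalues lie in $[\gamma,\gamma+2Jn]$.

*Step 2: $\tau_p$ is bounded by increments of $\log\det H_g$.* Write $\epsilon=\epsilon_l$ and $s=10\epsilon$, and let $\mathbb B(\cdot,\cdot)$ denote closed balls. For $p\in\mathcal N_l$, define
$$U_p=\{ru':\ \tfrac12\le r\le1,\ u'\in\mathbb S^m,\ \|u'-p\|<\epsilon/2\}.$$
These sets are disjoint, and each has volume $\gtrsim\epsilon^m$.

Fix $u=ru'\in U_p$. Then $\mathbb B(u,s)\supset r\,\mathbb B(p,9\epsilon)$. Combining this with $\overline R+s\,\mathbb B(g_R,1)\subset R$ gives two implications for a chamber $R$ of input $i$.

(i) If $p\in\overline R$, then $u+sg_R\in R$.

(ii) If $u-sg_R\in R$, then $\mathbb B(u,s)\subset R$, and so $\mathbb B(p,9\epsilon)\subset R$. In that case $i\notin T_p$ and $\|(F_pv)(i)\|^2=v^\top A_Rv$.

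Put $H_g^\pm=H_g(u\pm sg)$. Each input has at most one chamber containing $p$, so (ii) gives
$$v^\top H_g^-v\le\|F_pv\|^2+\gamma\|v\|^2 .$$

For each $i\in T_p$, choose a chamber $R$ of input $i$ with $p\in\overline R$. Its gates differ from those of $p$ only on patches orthogonal to $p$, and these are projected out in $F_p$. Hence $\|(F_pv)(i)\|^2\le v^\top A_Rv$. By (i) and (ii), $R$ contains $u+sg_R$ but not $u-sg_R$. Therefore
$$\|\mathbf 1_{T_p}F_pv\|^2\le\sum_{g\in\mathcal G}v^\top(H_g^+-H_g^-)v .$$

Let $\nu_g$ be the largest eigenvalue of $(H_g^-)^{-1/2}(H_g^+-H_g^-)(H_g^-)^{-1/2}$. The last two displays give $\tau_p\le\sum_g\nu_g$. Since also $\tau_p\le1$,
$$\tau_p\le\sum_g\min\{1,\nu_g\}\le\sum_g\log_2(1+\nu_g)\le\sum_g\log_2\frac{\det H_g(u+sg)}{\det H_g(u-sg)} .$$

*Step 3: integration.* Integrate over $u\in U_p$ and sum over $p$. The integrand is nonnegative, so
$$\epsilon^m\sum_p\tau_p\lesssim\sum_{g\in\mathcal G}\int_{\|u\|\le1}\log\frac{\det H_g(u+sg)}{\det H_g(u-sg)}\,du .$$
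On each line parallel to $g$, the function $\log\det H_g$ is monotone, with total increase at most $J\log(1+2Jn/\gamma)$. The integral along the whole line is $2s\|g\|$ times the total increase. By Fubini's theorem, the right side is $O(\epsilon\log(n/\gamma))$. This proves the lemma and Theorem 4.4. ∎

## D Proof of Theorem 4.5

**Proof of (a).** Let $q=J-1$ and $c_j=(-1)^j\binom qj$, so that $\sum_jc_jj^l=0$ for $l<q$. Define three profiles:
$$\Psi(r)=\sum_jc_j\phi(r+j),\qquad\Psi_0(r)=\sum_jc_j\mathbf 1\{r+j>0\},\qquad\Psi_1(r)=\sum_jjc_j\mathbf 1\{r+j>0\}.$$
Each is nonzero and supported in $[-q,0]$. Integration by parts shows that each is orthogonal to the polynomials of degree less than $q-2$. The autocorrelation $A_\Phi$ of each profile $\Phi$ is therefore compactly supported and orthogonal to the polynomials of degree less than $2q-4$.

Let $\epsilon\le h$ be a small constant multiple of $\Delta$. Draw a random channel as follows. Its readout is $c$, its bias $b$ is uniform on $[-2,2]$, and its filter is $w=\omega+(\epsilon/h)e$. Here $\omega$ is independent of $b$ and has a fixed smooth radial density supported in the unit ball of $e^\perp$. With $r_i=(w^\top a_i-b)/\epsilon$, (4) gives

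$$\psi(x_i)=\epsilon\Psi(r_i),\qquad G(x_i)=\Psi_0(r_i)\,(a_i,-1)+\Psi_1(r_i)\,(he,0). \tag{11}$$

Since $|w^\top a_i|\le1$ and $q\epsilon\le\frac12$, integrating over $b$ gives
$$\mathbb E[\Phi(r_i)\Phi(r_{i'})]=\frac\epsilon4\,\mathbb E\,A_\Phi\big(w^\top(a_i-a_{i'})/\epsilon\big).$$
For $i=i'$ this equals $\frac\epsilon4\int\Phi^2$.

For $i\neq i'$, let $R$ be the distance between the projected tiles. Let $g$ be the density of a one-dimensional marginal of $\omega$, which is smooth and compactly supported. The expectation on the right equals
$$\frac\epsilon R\int A_\Phi(r)\,g(\epsilon r/R-r_0)\,dr$$
for some shift $r_0$. Taylor expansion of $g$ and the vanishing moments bound this by $O((\epsilon/R)^{2q-3})$, uniformly in $r_0$.

The projected tiles are $\Delta$-separated in dimension $m-1$, and $2q-3=2J-5>m-1$. So the absolute off-diagonal row sums are $O(\epsilon(\epsilon/\Delta)^{2q-3})$. Choose $\epsilon/\Delta$ small enough. Gershgorin's theorem then shows that, for each of the three profiles, all eigenvalues of this $n\times n$ second-moment matrix are $\asymp\epsilon$.

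By the law of large numbers, for large $K$ there are $K$ such channels for which each of the three matrices $\big(\sum_k\Phi(r_{ki})\Phi(r_{ki'})\big)_{i,i'}$ has all eigenvalues $\asymp K\epsilon$, and no training preactivation is zero. By (11), there is $\alpha\in\mathbb R^K$ with
$$\sum_k\alpha_k\psi_k(x_i)=y_i\quad\text{for all }i,\qquad\|\alpha\|^2\lesssim\frac n{K\epsilon^3}.$$
Applying the bounds for $\Psi_0$ and $\Psi_1$ to each coordinate in (11) also gives $\sum_k\|\sum_i\varphi_iG_k(x_i)\|^2\lesssim K\epsilon\|\varphi\|^2$.

Drop the channels with $\alpha_k=0$. In each remaining channel, multiply the filter and bias by $|\alpha_k|/s$ and the readout by $s\operatorname{sign}\alpha_k$. With $\beta=0$ this network interpolates, and (2) gives
$$\lambda\lesssim1+\frac{s^2K\epsilon}n+\frac{\|\alpha\|^2}{s^2}.$$
The choice $s^2=n/(K\epsilon^2)$ yields $\lambda\lesssim1/\epsilon$ and $\|\theta\|^2\lesssim Ks^2+\|\alpha\|^2/s^2\lesssim n/\epsilon^2$.

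**Proof of (b).** Choose a unit vector $w$ with $w^\top e\ge\frac12$ such that the numbers $w^\top a_i$ are distinct. Let $Jh$ be smaller than all their pairwise distances.

For each $i$ with $y_i\ne0$, take the channel with filter $w$, bias $w^\top a_i+\frac32h\,w^\top e$ and readout $(1,-1,-1,1,0,\dots,0)$. No training preactivation is zero. On any other input all gates agree, so the output and the filter gradient vanish. On $x_i$ the filter gradient is $(he,0)$ and the output is $h\,w^\top e$.

Multiply the filter and bias by $|y_i|/(s\,w^\top e)$ and the readout by $s\operatorname{sign}(y_i)/h$. The resulting network interpolates. It has $\Gamma\preceq s^2\,\mathrm{Id}$, and every activation is at most $3/s$. By (2), $\lambda\le1+s^2/n+9nJ/s^2$. Taking $s^2=3n\sqrt J$ gives $\lambda\le1+6\sqrt J$.

**Proof of (c).** Let $Q$ be a centered cube of side $1/\sqrt m$ with one axis along $e$. Place the projections of the tiles at $n$ distinct points of the coarsest regular grid in $Q\cap e^\perp$ that has at least $n$ points. Their separation is $\asymp n^{-1/(m-1)}$.

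Draw the $e$-coordinates independently and uniformly. The empirical law of the tiles converges weakly, in probability, to the uniform law on $Q$. Fix realizations along which it converges. The averages $\frac1n\sum_{i'}\phi(w^\top(a_{i'}-a))$ are uniformly Lipschitz in $(w,a)$, so they converge uniformly over unit $w$ and $a\in Q$. Their limit is bounded below by a positive constant for $a\in\frac12Q$, and a fraction $2^{-m}+o(1)$ of the tiles lies there. Since $z_{i'j}-z_{ij}=a_{i'}-a_i$, the depth condition holds with some $\rho(m)>0$, for every $h$.

Finally, the lifted patches of one input span a plane, and each has norm at least $1$. Any two of them span a parallelogram of area at least $h$ and form a matrix of norm at most $2$. The least singular value of that matrix is therefore at least $h/2$, so we may take $\chi=2/h$. ∎
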